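# The Price of Nested Belief: Exact Limits on Domain-Independent Teamwork Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A teamwork theory tells an agent when to announce that a joint goal has been achieved, on the basis of its beliefs about the world and about its teammates' beliefs. The COM-MTDP model of Pynadath and Tambe can evaluate any one such theory. We ask how good the *best possible* theory is when up to $k$ agents may witness the achievement at once. The *price* of a theory is the worst ratio, over domains, of its coordination loss to the optimal loss. If miscoordination costs at most $\rho$ messages, then the best price over all finite depths of nested belief is exactly $k-(k-1)\rho^{-1/(k-1)}$. A shared $N$-sided coin lowers this to exactly $1+(1-1/\rho)/N$ for two agents, and to $\lceil k(N+1)/2\rceil/N$ for $k$ agents as $\rho\to\infty$. With infinitely nested beliefs, the limiting price is exactly $k/2$ and no coin is needed. The finite-depth upper bounds come from a decentralized sampling algorithm. The lower bounds use Sperner's lemma to turn an arbitrary theory into a rule for rounding fractional shares of responsibility. The same idea raises the known lower bound for sublogarithmic-time distributed approximation of bipartite vertex cover from $1+\delta$ to the optimal $2-\varepsilon$.

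## 1. Introduction

Agents who pursue a goal together need to tell each other when the work is done. Joint intentions theory (Cohen & Levesque, 1991) makes this an obligation, and practical systems turn the obligation into a rule. Jennings' (1995) agents always announce an achievement. STEAM's agents (Tambe, 1997) announce it when they expect silence to cost more than the message. These rules are attractive because they refer only to an agent's mental state, so a designer can carry them unchanged from one domain to the next.

Pynadath and Tambe (2002) introduced the Communicative Multiagent Team Decision Problem (COM-MTDP) to measure what such rules give up. They found that both can be suboptimal, and they derived a better, *locally optimal* rule. Their analysis leaves two questions open. First, it follows a single agent, the one who first learns of the achievement. When several agents may learn of it together, each must also decide whether to leave the announcement to someone else. That depends on what the others believe, on what they believe about each other, and so on. Second, the analysis evaluates rules one at a time, so it cannot tell us whether a rule that reasons more deeply would remove the remaining loss.

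We answer both questions by optimizing over *all* rules that map nested beliefs to decisions.

First, we characterize the best worst-case guarantee available at finite depth. It equals the best ratio of a *rounding scheme*, which converts a number in $[0,1]$, the agent's share of responsibility, into a probability of speaking. Agents can compute their shares by simulating each other, and no other use of finitely nested beliefs gives a better guarantee.

Second, we compute the guarantee. With $k$ potential speakers and high stakes, every finite-depth theory has a domain in which it loses almost $k$ times the optimum. Infinitely nested beliefs halve this factor. A shared coin has the same effect in the limit, and we determine the value of each additional side. For two agents, full hierarchies of belief are exactly optimal, while every finite truncation can lose a factor approaching two.

Third, we apply these results. With constant costs, Jennings' rule is worst-case optimal among all coin-free, finite-depth ways of obeying joint intentions. Outside teamwork, we obtain the optimal constant in a lower bound of Göös and Suomela (2012).

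Section 2 defines the problem and discusses related work. Section 3 proves the characterization, and Section 4 evaluates it. Section 5 gives the applications. Sections 6 and 7 summarize and describe what remains open.

## 2. The Announcement Problem

Section 2.1 isolates the communication decision within a COM-MTDP. Section 2.2 defines belief-based theories and their price. Section 2.3 illustrates the definitions, and Section 2.4 relates them to earlier work.

### 2.1 Witnesses and Loss

A COM-MTDP has finite sets of states, actions and observations, a finite horizon, and a single team reward. In each epoch the agents observe, then broadcast messages, and then act. They have perfect recall.

A *domain* is a COM-MTDP together with a set $G$ of goal states and a fixed domain-level policy. There are $k\ge2$ *speakers*, each able to send the single message $\sigma_G$. The domain-level policy responds to whether and when $\sigma_G$ was sent, but not to who sent it. There may also be teammates who only listen. Our algorithms ignore their beliefs, and our hard domains contain none.

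A *trajectory* $\omega$ is a sequence of states and observations, up to some epoch, that has probability $\Pr(\omega)>0$ when the team is silent. Let $X_i(\omega)$ be speaker $i$'s observation history. Speaker $i$ is a *witness* at history $x$ if every trajectory with $X_i=x$ enters $G$ for the first time in its last epoch. Only witnesses may send $\sigma_G$. Thus messages are sincere and, as in the locally optimal rule, an agent speaks immediately or never.

Let $W(\omega)$ be the set of witnesses, and call $\omega$ an *occasion* if $W(\omega)\neq\emptyset$. Distinct occasions are mutually exclusive events. We write $\langle Z\rangle=\sum_\omega\Pr(\omega)Z(\omega)$, where the sum is over occasions. An occasion has two kinds of cost:

- $c_i(\omega)>0$ is the cost of a message from witness $i$. The costs of simultaneous messages add.
- $m(\omega)$ is the cost of miscoordination: the expected domain-level reward given $\omega$ if $\sigma_G$ is sent, minus that if it is not.

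For $\rho\ge1$, the domain has *stakes at most* $\rho$ if $0\le m\le\rho c_i$ for every occasion and witness. It is *uniform* if $c_i=1$ and $m=\rho$ throughout.

A communication policy chooses $a_i(x)\in\{0,1\}$ at each witness history. Its *loss* is

$$L(a)=\Big\langle\sum_{i\in W}c_i\,a_i(X_i)+m\prod_{i\in W}\big(1-a_i(X_i)\big)\Big\rangle .\tag{1}$$

This is the expected reward that the team forgoes relative to one whose witnesses announce for free. Maximizing reward is therefore the same as minimizing $L$. Let $L^*$ be the minimum.

### 2.2 Belief-Based Theories

The *facts* $\Theta(\omega)$ consist of the last state of $\omega$, the set $W(\omega)$ and, on occasions, the costs $c_i$ and $m$. Let $\mathrm{Bel}^0_i(x)$ record whether $i$ is a witness at $x$. Recursively, let

$$\mathrm{Bel}_i^{h+1}(x)=\Big(\mathrm{Bel}_i^{h}(x),\ \text{the law of }\big(\Theta,(\mathrm{Bel}_j^{h}(X_j))_{j\ne i}\big)\text{ given }X_i=x\Big),\tag{2}$$

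and let $\mathrm{Bel}_i^\infty(x)$ be the whole sequence.

A *theory of depth $h$ with an $N$-sided coin* is a function that maps $(i,\mathrm{Bel}_i^h,s)$ to a probability of sending $\sigma_G$. The coin $s$ is uniform on $\{1,\dots,N\}$, common to the team, and independent of the trajectory. Given $s$, the witnesses randomize independently. The case $N=1$ is *coin-free*.

A theory may treat agents differently, may depend on $k$, $\rho$ and $N$, and need not be computable. However, the same function must serve in every domain, so the domain influences a decision only through the agent's beliefs.

The *price* of a theory is the least $R\ge1$ such that its expected loss is at most $RL^*$ in every domain with $k$ speakers and stakes at most $\rho$. We write $\mathrm{Price}(k,\rho,N)$ for the infimum over all theories of all finite depths.

### 2.3 Model Illustration

The silent rule and Jennings' rule have depth 0. The locally optimal rule, applied by each witness as though it were the only one, sends when $E[m\mid x]\ge E[c_i\mid x]$. It has depth 1. So does STEAM, provided that its parameters are constants or are estimated from the agent's own beliefs about the facts. Tuning those parameters by hand for each domain takes it outside our definition.

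Suppose that $k$ escort helicopters all see an enemy radar destroyed, and that each message costs 1. With probability $1/\rho$ the news is worth $\rho$ to the team, and otherwise it is worth nothing. Only the first escort can tell which. If it alone speaks, and only when the news matters, the loss is $1/\rho$. Silence loses 1, Jennings' rule loses $k$, and the locally optimal rule loses $k-1+1/\rho$.

Each of these three rules therefore has price at least $\rho$. The other escorts can do better by reasoning about what the first one knows. Our question is how far such reasoning can go.

### 2.4 Related Work

#### 2.4.1 Decentralized Control

Optimal decentralized control is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). It remains so with costly communication (Pynadath & Tambe, 2002; Goldman & Zilberstein, 2004), and it is hard to approximate (Rabinovich, Goldman, & Rosenschein, 2003). Those results limit computation. Our lower bounds limit the information on which a rule acts, and they hold for computationally unbounded agents.

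#### 2.4.2 Hierarchies of Belief

Equation 2 is the standard hierarchy (Mertens & Zamir, 1985), whose finite truncations underlie interactive POMDPs (Gmytrasiewicz & Doshi, 2005). Finite and infinite nesting are known to differ for guaranteed coordination (Halpern & Moses, 1990) and for equilibrium (Rubinstein, 1989). Chandrasekaran, Doshi, Zeng, and Chen (2014) show that finitely nested best responses can miss the team optimum. We allow arbitrary rules and determine the size of the loss. The *tokens* of Section 3.2 are an instance of the belief-invariant signals studied by Ely and Pęski (2006) and Liu (2015).

#### 2.4.3 Covering Problems and Local Algorithms

Equation 1 is a vertex cover problem, with penalties, on a $k$-partite hypergraph of histories. Without penalties, the linear relaxation has integrality gap $k/2$ (Lovász, 1975; Aharoni, Holzman, & Krivelevich, 1996). Theorems 5 and 6 adapt the rounding and the gap example from that work.

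Kuhn, Moscibroda, and Wattenhofer (2006) approximate covering programs locally. Yoshida (2011) shows that integrality gaps govern constant-time approximation of constraint satisfaction. His algorithms may sample the whole instance, so they are not subject to the obstruction that we find.

The closest lower bound is that of Göös and Suomela (2012). They change an expander one vertex at a time until a local algorithm is caught between two solutions, and they obtain a factor $1+\delta$ for some $\delta>0$. We replace their path of instances by a simplex, which yields exact constants. To our knowledge, the characterization in Section 3 and the resulting prices are new.

## 3. Analysis of Finite-Depth Theories

Suppose that each speaker holds a *share* $f_i\in[0,1]$ of the responsibility for announcing. Throughout, $F=\sum_if_i$ and $z_+=\max(z,0)$. A *rounding scheme* is a family of continuous functions $g_i^s:[0,1]\to[0,1]$, where $g_i^s(f_i)$ is the probability that $i$ speaks when the coin shows $s$. With unit message costs, its actual cost and the fractional cost are

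$$A_g(f,m)=\frac1N\sum_{s}\Big[\sum_i g_i^s(f_i)+m\prod_i\big(1-g_i^s(f_i)\big)\Big],\qquad B(f,m)=F+m(1-F)_+ .$$

The scheme has *ratio* $R$ if

$$A_g(f,m)\le R\,B(f,m)\qquad\text{for all }f\in[0,1]^k,\ m\in\{0,\rho\}.\tag{3}$$

Taking $m=0$ and at most one nonzero share gives

$$\frac1N\sum_sg_i^s(f_i)\le Rf_i,\qquad\text{and in particular}\qquad g_i^s(0)=0 .\tag{4}$$

### 3.1 From Schemes to Theories

We first show that agents can find good shares without communicating. Each one repeatedly imagines an occasion, simulates the other witnesses, and adjusts its share. The analysis is that of stochastic proximal gradient descent (Duchi, Shalev-Shwartz, Singer, & Tewari, 2010). Chen and Goldberg (2018) and Zhang and Jaillet (2025) use boundedly nested simulation in a similar spirit for single-agent problems.

**Theorem 1** *Given a scheme of ratio $R$ and an integer $h\ge0$, there is a theory of depth $h$, with the same coin, whose price is at most $R\big(1+\rho\sqrt{k/(h+1)}\big)$. A witness can execute it by sampling at most $k^h$ trajectories.*

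**Proof:** Let $\eta=1/(\rho\sqrt{k(h+1)})$. At a witness history $x$, speaker $i$ sets $y_i^0(x)=0$ and generates $y_i^{\ell+1}(x)$ as follows.

1. Draw an occasion $\omega$ with $X_i(\omega)=x$, with probability proportional to $\Pr(\omega)c_i(\omega)$.
2. For every other witness $j$ of $\omega$, generate a fresh, independent copy of $y_j^\ell(X_j(\omega))$.
3. If these copies and $y_i^\ell(x)$ sum to less than 1, let $\gamma=m(\omega)/c_i(\omega)$. Otherwise let $\gamma=0$.
4. Set $y_i^{\ell+1}(x)=\big(y_i^\ell(x)-\eta+\eta\gamma\big)_+$.

The share $f_i$ is the average of $y_i^0(x),\dots,y_i^h(x)$, capped at 1, and the agent speaks with probability $g_i^s(f_i)$. Non-witnesses have share 0.

By induction and Equation 2, the law of $(y_i^0(x),\dots,y_i^\ell(x))$ is a function of $\mathrm{Bel}_i^\ell(x)$. The procedure therefore defines a theory of depth $h$. The number of draws satisfies $d_0=0$ and $d_{\ell+1}\le kd_\ell+1$, so $d_h\le k^h$.

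Let $a$ be an optimal policy, and on each occasion put $Y^*=\sum_{i\in W}a_i$ and $Y^\ell=\sum_{i\in W}y_i^\ell$. With $E$ denoting expectation over the witnesses' independent simulations, define

$$C_\ell=\Big\langle\sum_{i\in W}c_i\,Ey_i^\ell\Big\rangle,\qquad H_\ell=\big\langle m\,E(1-Y^\ell)_+\big\rangle,\qquad D_\ell=\Big\langle\sum_{i\in W}c_i\,E(y_i^\ell-a_i)^2\Big\rangle .$$

Then $C_0=0$ and $D_0\le L^*$. Also $\langle m\rangle\le\rho L^*$, because every policy pays at least $m/\rho$ on every occasion.

Consider one update from $y$ to $y'$, and write $a$ for $a_i(x)$. Step 4 is a projection onto $[0,\infty)$, so $\eta(1-\gamma)(y'-a)\le(y-y')(y'-a)$. Adding $\eta\gamma(y'-y)\le\frac12(y'-y)^2+\frac12\eta^2\gamma^2$ and dividing by $\eta$ gives

$$(y'-a)-\gamma(y-a)\le\frac{(y-a)^2-(y'-a)^2}{2\eta}+\frac{\eta\gamma^2}{2}.\tag{5}$$

Take expectations, weight by $\sum_{\omega:X_i(\omega)=x}\Pr(\omega)c_i(\omega)$, and sum over $i$ and $x$. Given the occasion drawn in Step 1, the values added in Step 3 have the same joint law as the witnesses' actual values on that occasion. Hence the terms $-\gamma(y-a)$ sum to

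$$-\big\langle m\,E\big[\mathbf 1_{Y^\ell<1}(Y^\ell-Y^*)\big]\big\rangle\ \ge\ H_\ell-\big\langle m(1-Y^*)_+\big\rangle ,$$

where the inequality is convexity. The terms $\gamma^2$ sum to at most $\langle\sum_{i\in W}m^2/c_i\rangle\le k\rho\langle m\rangle\le k\rho^2L^*$. Since $(1-Y^*)_+=\prod_{i\in W}(1-a_i)$, we obtain

$$C_{\ell+1}+H_\ell-L^*\le\frac{D_\ell-D_{\ell+1}}{2\eta}+\frac{\eta k\rho^2L^*}{2}.$$

Summing over $\ell=0,\dots,h$ and using $C_0=0\le C_{h+1}$, the average of $C_\ell+H_\ell$ is at most $\big(1+\rho\sqrt{k/(h+1)}\big)L^*$. By convexity, and because capping at 1 increases neither term,

$$\Big\langle E\Big[\sum_{i\in W}c_if_i+m(1-F)_+\Big]\Big\rangle\le\big(1+\rho\sqrt{k/(h+1)}\big)L^* .\tag{6}$$

Finally, fix an occasion and the shares. Multiply the case of Inequality 3 with miscoordination cost $\rho$ by $m/\rho$. For each witness, add Inequality 4 multiplied by $c_i-m/\rho\ge0$. The result says that the expected cost on this occasion is at most $R$ times the bracket in Inequality 6. □

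Suppose that the team size is fixed, the horizon is written in unary, and the domain-level policies are explicit finite-state controllers. The silent team is then a hidden Markov model of polynomial size. Dynamic programming computes $m$, filtering identifies the witnesses, and backward sampling performs Step 1. For fixed $\rho$ and $h$ and the schemes of Section 4, each decision thus takes expected polynomial time, although there are exponentially many histories.

### 3.2 From Theories to Schemes

A theory appears far more powerful than a scheme, since it can adapt to the domain. However, a theory of finite depth can adapt only gradually. We use this to find a domain in which its behavior must be good in every scenario at once.

We need one device. Given shares $f$, lay arcs of lengths $f_1,\dots,f_k$ end to end around a circle of circumference 1, and pick a uniform point. Speaker $i$'s *token* $b_i$ is 1 if its arc contains the point and 0 otherwise. Then $\Pr(b_i=1)=f_i$, and all tokens are 0 with probability $(1-F)_+$. With unit message costs, speaking exactly when $b_i=1$ has expected cost $B(f,m)$. Yet an agent who knows $f_i$ learns nothing from $b_i$ about the other shares.

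**Theorem 2** *If a finite-depth theory has price $R$, then for every $\varepsilon>0$ there is a scheme with the same coin and ratio $R+\varepsilon$. If the theory has this price only on uniform domains, there is still a scheme with $g_i^s(0)=0$ that satisfies Inequality 3, with $R+\varepsilon$, for $m=\rho$.*

**Proof:** Let $h$ be the depth. Fix an integer $r\ge2k$ and the set of *levels* $\Lambda=\{0,1/r,\dots,1\}$. A *scenario* is a pair $q=(f,m)$ with $f\in\Lambda^k\setminus\{0\}$ and $m\in\{0,\rho\}$. For the second statement, allow only $m=\rho$. Let $Q$ be the set of scenarios.

*A quasirandom hypergraph.* Fix $\delta>0$, let $n$ be large, and put $M=\lceil k/\delta^2\rceil n$. The vertices are the triples $(i,\lambda,j)$ with $i$ a speaker, $\lambda\in\Lambda$ and $j\in[n]$. For each scenario $q=(f,m)$, draw a list of $M$ independent uniform tuples $(j_1,\dots,j_k)\in[n]^k$. Regard each entry as a hyperedge on the vertices $(i,f_i,j_i)$. With probability tending to 1, the following hold.

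(a) For every list, every $\nu\le M$, and all $\varphi_1,\dots,\varphi_k:[n]\to[0,1]$ with means $\bar\varphi_i$, the sum of $\prod_i\varphi_i(j_i)$ over the first $\nu$ entries is within $\delta M$ of $\nu\prod_i\bar\varphi_i$.

(b) Every vertex lies in at most $\ln n$ hyperedges.

For (a), multilinearity reduces the claim to $\{0,1\}$-valued functions. Hoeffding's inequality and a union bound then give failure probability at most $2|Q|M2^{kn}e^{-2\delta^2M}=o(1)$. For (b), each degree is binomial with bounded mean, so it exceeds $\ln n$ with probability $o(1/n)$.

Fix such lists. For each $j\in[n]$, add an *idle* hyperedge on the vertices $(i,0,j)$.

*A simplex of domains.* Let $\nu=(\nu_q)_{q\in Q}$ be nonnegative integers with sum $M$. Call the first $\nu_q$ entries of list $q$ *active*. The domain $\mathcal D_\nu$ has a single epoch.

- With probability $1/2$, nature picks a uniform idle hyperedge. The state lies outside $G$, and all tokens are 0.
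- Otherwise, it picks a uniform active hyperedge. The state is that hyperedge's scenario $(f,m)$, which lies in $G$, and tokens are drawn for $f$.

Each speaker observes its own vertex of the hyperedge and its own token. Thus it is a witness exactly when its level is positive. Messages cost 1. The domain-level policy keeps working unless $\sigma_G$ is sent, and working in state $(f,m)$ costs the team $m$. Following the tokens shows that

$$L^*\le\frac12\sum_q\frac{\nu_q}{M}B(q).\tag{7}$$

*The theory's behavior.* Given a speaker's vertex, its token is independent of the hyperedge. By induction in Equation 2, $\mathrm{Bel}_i^h$ therefore does not depend on the token. It is determined by the active and idle hyperedges within distance $h$ of the vertex.

Let $p^s_\nu(v)$ be the probability that the theory speaks at vertex $v$ when the coin shows $s$. Set it to 0 if $v$ has level 0 or is never observed. Define $(g_\nu)_i^s(\lambda)=\frac1n\sum_jp_\nu^s(i,\lambda,j)$. Applying (a) to each term of Equation 1, the theory's loss is at least

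$$\frac12\Big(\sum_q\frac{\nu_q}{M}A_{g_\nu}(q)-\delta'\Big),\qquad\text{where }\delta'=|Q|(k+\rho)\delta .$$

This loss is at most $RL^*$. By Inequality 7, some scenario $q$ with $\nu_q>0$ satisfies

$$A_{g_\nu}(q)\le R\,B(q)+\delta' .\tag{8}$$

Label $\nu$ with such a $q$.

*Sperner's lemma.* The vectors $\nu$ are the vertices of the standard triangulation of a simplex, in which vertices of a common cell differ by at most 1 in each coordinate. Every $\nu$ is labeled with one of its positive coordinates. By Sperner's lemma, some cell carries all the labels.

Two domains in this cell differ in at most $|Q|$ active hyperedges. By (b), at most $k|Q|\big(k(1+\ln n)\big)^h=o(n)$ vertices lie within distance $h$ of those hyperedges. Hence the functions $g_\nu$ agree across the cell up to $o(1)$. Any one of them satisfies Inequality 8, up to $o(1)$, for *every* scenario.

Let $n\to\infty$ and then $\delta\to0$. By compactness, there are functions $g_i^s:\Lambda\to[0,1]$ with $g_i^s(0)=0$ and $A_g(q)\le RB(q)$ for all $q\in Q$. The inequality also holds at $f=0$, since $R\ge1$.

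*Interpolation.* Extend each $g_i^s$ linearly between levels. Given $f\in[0,1]^k$, round its coordinates independently and without bias to adjacent levels, obtaining $f'$. Then $A_g(f,m)=E\,A_g(f',m)\le R\,E\,B(f',m)$.

If $F\le1-k/r$, then $F'\le1$, so $E\,B(f',m)=B(f,m)$. Otherwise $B(f,m)\ge F>1/2$, and $E\,B(f',m)\le B(f,m)+k\rho/r$. The scheme therefore has ratio $R(1+2k\rho/r)$, and $r$ is arbitrary. □

Together, Theorems 1 and 2 show that **$\mathrm{Price}(k,\rho,N)$ is the infimum of the ratios of rounding schemes.** The hard domains have only one epoch, so allowing a theory to postpone its message would not weaken the lower bound.

## 4. Evaluating the Price

It remains to optimize over schemes. We use one observation for upper bounds and one for lower bounds.

For upper bounds, suppose that

$$A_g(f,m)\le\kappa F+m\,\psi(F),\tag{9}$$

where $\psi\ge0$ is convex and nonincreasing with $\psi(0)=1$. If $R=\kappa+\rho\psi(1)\ge1$, then the scheme has ratio $R$. The case $m=0$ is immediate. For $m=\rho$, the right side of Inequality 9 is at most $RB$ at $F=0$ and $F=1$, and hence between them by convexity. For $F\ge1$, it is at most $\kappa F+\rho\psi(1)\le RF$.

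For lower bounds, put $u=\rho^{-1/(k-1)}$ and

$$V=\min_{0\le p\le1}\big(kp+\rho(1-p)^k\big)=k-(k-1)u ,$$

where the minimum is attained at $p=1-u$. This is the least cost that $k$ *indistinguishable* agents can achieve in a cooperative volunteer's dilemma (cf. Diekmann, 1985).

On the simplex $F=1$, let $Z_i$ be the closed set where $g_i^1(f_i)=\max_jg_j^1(f_j)$. Since $g_j^1(0)=0$, every point lies in some $Z_i$ with $f_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $Z_i$ have a common point. There, all agents speak with the same probability when $s=1$, so that side of the coin costs at least $V$. Every other side costs at least 1, and $B(f,\rho)=1$. Thus every ratio satisfies

$$R\ge1+\frac{V-1}{N}.\tag{10}$$

This argument uses only $g_i^s(0)=0$ and the case $m=\rho$. By Theorem 2, it also bounds the price on uniform domains.

### 4.1 No Shared Coin

Our agents have names, and a theory is free to give one of them priority. In the worst case this is worth nothing.

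**Theorem 3** *For all $k\ge2$ and $\rho\ge1$,*
$$\mathrm{Price}(k,\rho,1)=k-(k-1)\rho^{-1/(k-1)} .$$
*The lower bound holds even on uniform domains.*

**Proof:** Inequality 10 gives the lower bound. For the upper bound, let $\kappa=k(1-u)$ and $g_i(f_i)=\min(1,\kappa f_i)$. If some $g_i(f_i)=1$, the probability of silence is 0. Otherwise, the inequality of arithmetic and geometric means bounds it by $(1-\kappa F/k)^k$. So Inequality 9 holds with $\psi(F)=\big(1-(1-u)F\big)_+^k$, and $\kappa+\rho\psi(1)=k(1-u)+\rho u^k=V$. □

### 4.2 A Shared Coin

Write $[z]=\min(1,z_+)$ in this subsection. For two speakers, Inequality 10 is always tight.

**Theorem 4** *For all $\rho\ge1$ and $N\ge1$,*
$$\mathrm{Price}(2,\rho,N)=1+\frac{1-1/\rho}{N}.$$

**Proof:** Here $V=2-1/\rho$, so Inequality 10 gives the lower bound. Let $\kappa=(N+1-2/\rho)/N$ and

$$g_1^s(f_1)=[\kappa Nf_1-(s-1)],\qquad g_2^s(f_2)=[\kappa Nf_2-(N-s)] .$$

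The average of $g_i^s(f_i)$ over $s$ is at most $\kappa f_i$. Put $z=N-\kappa NF$ and $d_s=s-\kappa Nf_1$. The probability of silence on side $s$ is $[d_s]\,[z+1-d_s]$.

Extend the sum of these terms to all integers $s$, and let $d\in(0,1]$ be the least positive $d_s$. The extended sum equals $d\,[z+1-d]+(z-d)_+$. If $z\ge d$, this is $z$. If $z<d$, it is at most $(1+z)_+^2/4$. In both cases it is at most $J(z)$, where $J(z)=(1+z)_+^2/4$ for $z\le1$ and $J(z)=z$ for $z\ge1$.

The function $J$ is convex and nondecreasing, so Inequality 9 holds with $\psi(F)=J(N-\kappa NF)/N$. We have $\psi(0)=1$ and $\psi(1)=1/(\rho^2N)$. Hence $\kappa+\rho\psi(1)=1+(1-1/\rho)/N$. □

For larger teams, we determine the price at high stakes.

**Theorem 5** *Let $K=\lceil k(N+1)/2\rceil$. Then $\mathrm{Price}(k,\rho,N)\le K/N$ for every $\rho$, and $\mathrm{Price}(k,\rho,N)\to K/N$ as $\rho\to\infty$.*

**Proof:** We first construct permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,N\}$ with $\sum_i\pi_i(s)\le K$ for every $s$. Pair the speakers, and give each pair the values $s$ and $N+1-s$. If $k$ is odd, first set three speakers aside. With $w=\lfloor N/2\rfloor$, give them the $N$ triples

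$$(j,\ w+j,\ N+2-2j)\ \ \text{for }1\le j\le N-w,\qquad(N-w+j,\ j,\ N+1-2j)\ \ \text{for }1\le j\le w .$$

Each coordinate runs through $1,\dots,N$, and each triple sums to at most $\lceil3(N+1)/2\rceil$.

Let $g_i^s(f_i)=[Kf_i-\pi_i(s)+1]$, so that $\sum_sg_i^s(f_i)\le Kf_i$. The probability of silence on side $s$ is $\prod_i[d_i]$, where $d_i=\pi_i(s)-Kf_i$. It vanishes unless every $d_i$ is positive, and then $d_1\le\sum_id_i\le K(1-F)$. In that case it is at most $\min(1,d_1)$, which is the length of $(d_1-1,d_1)\cap(0,K(1-F))$. These intervals are disjoint as $s$ varies. The probabilities of silence therefore sum to at most $K(1-F)_+$, and the scheme has ratio $K/N$.

Conversely, fix $\delta\in(0,1)$ and $\rho>k^2N/\delta^k$, and take a scheme of ratio $R\le K/N\le k$. Let $\theta_i^s$ be the largest share at which $g_i^s\le1-\delta$. We must have $\sum_i\theta_i^s<1$ for every $s$. Otherwise $A_g(\theta^s,\rho)\ge\rho\delta^k/N>k^2\ge RB(\theta^s,\rho)$.

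Now let $\pi_i(s)$ be the rank of $\theta_i^s$ among $\theta_i^1,\dots,\theta_i^N$ in increasing order, with ties broken arbitrarily. At any share above $\theta_i^s$, at least $\pi_i(s)$ sides of the coin make $i$ speak with probability exceeding $1-\delta$. Inequality 4 thus gives $(1-\delta)\pi_i(s)/N\le R\theta_i^s$.

The integers $\sum_i\pi_i(s)$ average $k(N+1)/2$, so one of them is at least $K$. Summing over $i$ for that $s$ gives $R\ge(1-\delta)K/N$. □

### 4.3 Infinitely Nested Beliefs

Theorem 2 relies on finite depth. An agent who holds the entire hierarchy can reconstruct everything that is commonly believed, and this replaces the coin.

**Theorem 6** *There is a deterministic, coin-free theory of infinite depth whose price is at most $k/2$ for every $\rho$. For every $\varepsilon>0$ and all sufficiently large $\rho$, no theory of any depth, with any coin, has price below $k/2-\varepsilon$.*

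**Proof:** Call a pair $(i,\mathrm{Bel}_i^\infty(x))$, with $x$ a witness history, a *type*. Fix a domain. For each side of the coin, the theories given by Theorems 1 and 5 assign a speaking probability to each type. The loss is affine in each of these probabilities. We can therefore take the best side and round the probabilities to 0 or 1, one at a time, without increasing the loss. Letting $h,N\to\infty$, the best of the finitely many assignments of decisions to types loses at most $(k/2)L^*$.

It remains to select such an assignment from beliefs alone. The *profile* of an occasion consists of its facts and its witnesses' types. Join two types if they occur in a common profile. By Equation 2, a type determines the conditional probability of each profile containing it. The probability of a profile is this conditional probability times the probability of the type. Following paths, a type thus determines its whole connected component, including the probabilities of the profiles up to a common factor.

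The loss is a sum over components. Fix, once and for all, a minimizing assignment for each possible normalized component. The theory tells each witness to reconstruct its component and follow that assignment.

For the lower bound, fix $r\ge1$ and $\rho\ge k(r+1)^k$, and consider a single epoch with unit message costs. With probability $1/2$, the state is outside $G$ and every speaker observes $(0,0)$. Otherwise, the state is a uniform vector $(l_1,\dots,l_k)\in\{0,\dots,r\}^k$ and lies in $G$. Tokens are drawn for the shares $f_i=2l_i/(kr)$, and speaker $i$ observes $(l_i,b_i)$. Let $m=\rho$ if $F\ge1$, and $m=0$ otherwise. Following the tokens gives $L^*\le\frac12E[F]=\frac12$.

As in Theorem 2, beliefs at every depth depend only on $l_i$. Any theory is thus a mixture of assignments of decisions to the values $l_i$. In one such assignment, let $\theta_i$ be the largest value at which $i$ is silent. It exists because $i$ is not a witness at 0.

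If $\sum_i\theta_i\ge kr/2$, the state $\theta$ alone contributes $\rho/(2(r+1)^k)\ge k/2$ to the loss. Otherwise, the messages cost at least $\sum_i(r-\theta_i)/(2(r+1))\ge kr/(4(r+1))$. The price is therefore at least $\frac k2\cdot\frac r{r+1}$. □

| | Two speakers | $k$ speakers | $k$ speakers, $\rho\to\infty$ |
|---|---|---|---|
| Finite depth, no coin | $2-1/\rho$ | $k-(k-1)\rho^{-1/(k-1)}$ | $k$ |
| Finite depth, $N$-sided coin | $1+(1-1/\rho)/N$ | best scheme ratio | $\lceil k(N+1)/2\rceil/N$ |
| Infinite depth | $1$ | at most $k/2$ | $k/2$ |

Table 1: The best price of a belief-based teamwork theory.

Table 1 collects these results. It has several consequences for the design of teams:

- Deeper reasoning does not converge to infinitely deep reasoning in the worst case. For two speakers and $\rho=10$, no coin-free theory of finite depth has price below 1.9, while the full hierarchy has price 1.
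- A little shared randomness achieves what additional depth cannot. In the same setting, one fair coin toss before the mission lowers the best price to 1.45.
- With three or more speakers, even full hierarchies do not suffice for optimal teamwork. An optimal team may have to act on observations that change none of its nested beliefs about the world.

## 5. Applications

### 5.1 Joint Intentions

Call a theory *faithful* if, on every occasion, some witness sends $\sigma_G$ with probability 1. Jennings' rule is the simplest faithful theory. It looks wasteful, since every witness speaks when one would do. Nevertheless, its guarantee cannot be improved.

**Theorem 7** *On uniform domains, for every $\rho\ge1$, Jennings' rule has price $k$, and every faithful, coin-free theory of finite depth has price at least $k$.*

**Proof:** Every policy pays at least 1 on each occasion, and Jennings' rule pays at most $k$.

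Now let a faithful theory have price $R$ on uniform domains with stakes $\rho$, and let $\rho'>\rho$. Given a uniform domain with stakes $\rho'$, run the theory as if the domain-level rewards were multiplied by $\rho/\rho'$. This only replaces $\rho'$ by $\rho$ inside the beliefs, so it defines a theory of the same depth. By faithfulness, its loss equals the original theory's loss in the rescaled domain. The optimal loss at stakes $\rho'$ is no smaller than at stakes $\rho$, so the new theory has price at most $R$.

Theorem 3 gives $R\ge k-(k-1)(\rho')^{-1/(k-1)}$. Let $\rho'\to\infty$. □

### 5.2 Distributed Vertex Cover

In the LOCAL model, the nodes of a graph have unique identifiers and private random bits. After $h$ rounds, a node's output is a function of its radius-$h$ neighborhood, including those bits. Göös and Suomela (2012) show that, for some $\delta>0$, a $(1+\delta)$-approximate vertex cover requires $\Omega(\log n)$ rounds, even at maximum degree 3 and with a bipartition given. At any fixed degree, a maximal matching gives factor 2 on such graphs in a constant number of rounds. A one-dimensional form of our argument closes the gap for large constant degree.

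**Theorem 8** *For every $\varepsilon\in(0,1)$ there is a $\Delta$ for which the following holds. A randomized LOCAL algorithm that finds a $(2-\varepsilon)$-approximate minimum vertex cover with probability at least $1/2$, on every 2-colored graph of maximum degree at most $\Delta$, needs $\Omega(\log n)$ rounds.*

**Proof:** Let $\delta=\varepsilon/40$. For a suitable $\Delta$ and all large $n$, there is a bipartite expander on $n+n$ vertices, of maximum degree at most $\Delta$, in which any $\delta n$ left vertices and any $\delta n$ right vertices span an edge.

Let $\Gamma(a,b)$ keep only the edges between the first $a$ left vertices and the first $b$ right vertices. It has a cover of size $\min(a,b)$. Let $U_1$ and $U_2$ count how many of these left and right vertices the algorithm omits, and let $\mu_1,\mu_2$ be their means.

Suppose that the algorithm uses $h\le c\log n$ rounds, with $c$ so small that balls of radius $2h+2$ in the expander have at most $\sqrt n$ vertices. Outputs at distance greater than $2h$ are independent, so $U_1$ and $U_2$ have variance at most $n^{3/2}$. By Chebyshev's inequality, some successful run has both within $\delta n$ of their means. That run outputs a cover, and the cover is small, so

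$$\min(\mu_1,\mu_2)<2\delta n,\qquad a+b-\mu_1-\mu_2-2\delta n\le(2-\varepsilon)\min(a,b).\tag{11}$$

Move $(a,b)$ in unit steps from $(\lceil n/4\rceil,n)$ through $(n,n)$ to $(n,\lceil n/4\rceil)$. Each step changes each mean by at most $\sqrt n+1\le\delta n$.

At the start, $\mu_1\le a$ and the second inequality force $\mu_2>2\delta n$, so $\mu_1<2\delta n$. Symmetrically, $\mu_2<2\delta n$ at the end. One of the two means is below $2\delta n$ at every step, so at some step $\mu_1+\mu_2<5\delta n$. There, the second inequality gives $\varepsilon n/4\le7\delta n$, which is false. □

## 6. Summary

The COM-MTDP framework was built to evaluate individual teamwork theories. We have used it to evaluate all belief-based theories of goal announcement at once. At finite depth, their best guarantee equals that of a rounding scheme, and a decentralized sampling procedure approaches it. The resulting formulas separate two sources of loss. At high stakes, a factor of $k/2$ comes from acting on beliefs about the world rather than on raw observations. A further factor of 2 comes from truncating those beliefs, and shared randomness removes it at a rate that we have determined exactly.

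## 7. Future Work

Three questions remain. First, for $k\ge3$, $N\ge2$ and finite $\rho$, we characterize the price but have no closed form for it.

Second, Theorem 1 needs depth of order $k\rho^2/\varepsilon^2$ to come within a factor $1+\varepsilon$ of a scheme's ratio, and its running time is exponential in that depth. Practical use would require a better dependence on $\rho$.

Third, our upper bounds compare a theory with the best policy that announces immediately or never. Pynadath and Tambe observed that an agent can gain by waiting and watching its teammates. The price relative to such policies is at least as large as in Table 1, and we do not know its value.
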